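# Worst-Case Tightness of Quadratically Constrained Convex Reformulations for Semi-Continuous Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng and Jiang proposed a quadratically constrained convex reformulation (QCCR) for minimizing a convex function \(x^TQx+c^Tx\) over variables \(x_i\in\{0\}\cup[\alpha_i,\beta_i]\), and showed that its bound can exceed the best perspective bound. We ask by how much, and whether a tractable bound can do better still. For problems without side constraints and with \(\beta_i\le\theta\alpha_i\), we measure gaps in units of \(\lambda_{\max}(Q)\sum_i\alpha_i^2/4\). The worst-case gap of the best perspective reformulation is 1, the same as without reformulation. That of the best QCCR is a constant \(\kappa(\theta)<1\), for which we give a dimension-free variational formula. It equals \(1-2/\pi\) on an interval \([1,\theta_0]\) with \(\theta_0>1\), and \(1-\kappa(\theta)\) has order \(\theta^{-1/2}\). Unless P = NP, no polynomial-time lower bound has a smaller constant. With side constraints, we prove a sharp gap bound and a hardness theorem relative to the convex hull bound.

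**1. Introduction.** A variable that must either vanish or lie between a positive threshold and an upper bound is called semi-continuous. Such variables describe buy-in thresholds in portfolio selection and minimum output levels in power generation. We study the problem

\[
\text{(P)}\quad \min\{f(x)=x^TQx+c^Tx\mid (x,y)\in\mathcal F\},
\]

where \(Q\) is a positive semidefinite matrix of order \(n\), \(0<\alpha_i\le\beta_i\), and

\[
\mathcal F=\{(x,y)\in\mathbb R^n\times\{0,1\}^n\mid Ax+By\le d,\ \alpha_iy_i\le x_i\le\beta_iy_i,\ i=1,\dots,n\}.
\]

We call \(Ax+By\le d\) the side constraints. Problem (P) is NP-hard [2]. Its continuous relaxation is usually strengthened by the perspective reformulation [9, 10], whose best parameters solve a semidefinite program (SDP) [20]. The quadratic convex reformulation of [18] has the same best bound.

Zheng and Jiang [19] went past this bound. Their QCCR adds one convex quadratic constraint, which aggregates several valid relations, among them the secant inequalities \((x_i-\alpha_iy_i)(x_i-\beta_iy_i)\le0\). They proved that the best QCCR is never weaker than the best perspective reformulation, and gave an example with three variables where it is stronger. Other strengthenings for problems with indicators treat two or more variables jointly [6, 12, 13].

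In this paper, we ask how much QCCR gains in the worst case and whether that gain can be increased in polynomial time. Put

\[
U=\frac{\lambda_{\max}(Q)}4\sum_{i=1}^n\alpha_i^2 .
\]

Without side constraints, \(U\) bounds the gap of the continuous relaxation. Let \(\mathcal C_\theta\) be the class of problems without side constraints that have \(Q\ne0\) and \(\beta_i\le\theta\alpha_i\) for all \(i\). Our results are as follows.

- On \(\mathcal C_\theta\), the gap of the best perspective reformulation can be arbitrarily close to \(U\) (Example 1). The sharp bound for the best QCCR is \(\kappa(\theta)U\), with \(\kappa(\theta)\) given in Theorem 1. We have \(\kappa(\theta)=1-2/\pi\approx0.363\) for all \(\theta\) close enough to 1, and \(1/(12\sqrt\theta)\le1-\kappa(\theta)\le3/\sqrt\theta\) for all \(\theta\ge1\) (Theorem 2).
- With arbitrary side constraints, the best QCCR is within \((1-2/\pi)(\lambda_{\max}(Q)-\lambda_{\min}(Q))\sum_i\beta_i^2/4\) of the hull bound, which convexifies the objective and the semi-continuous variables exactly. The constant is sharp (Theorem 3).
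- Take any rational problem on which QCCR falls short of the hull bound. It generates a family of larger problems, all with the same QCCR bound per variable, on which it is NP-hard to tell whether this bound is nearly exact or retains nearly the whole shortfall (Theorem 4). Hence no polynomial-time bound improves on \(\kappa(\theta)\) unless P = NP (Corollary 1).

The closest earlier results concern maximizing a positive semidefinite form over \(\{-1,1\}^n\). Nesterov [14] proved the ratio \(2/\pi\) for its SDP relaxation. Briët, Regev and Saket [3], building on [11], proved that improving the ratio is NP-hard. These results correspond to homogeneous problems with \(\theta=1\). We allow linear terms and intervals, and our hardness theorem applies to the gap of each individual problem. We borrow Rietz's completion of the square and Grothendieck's spherical example (see [1] for both), rounding after a scaled Gaussian projection [8], and the label cover subspace of [3, 11].

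The idea of turning every SDP gap into a hardness result is due to Raghavendra [16]. His theorem rests on the Unique Games Conjecture, of which a proof was recently announced [15]. It treats finite domains, and its SDP contains a joint distribution for each interacting pair of variables. QCCR contains no such distributions, so its gaps are not covered by that theorem. Our reduction also preserves convexity, bounds on the spectrum, and the exact value of the relaxation.

**1.1. Structure of the paper.** Section 2 expresses the best QCCR bound through first and second moments. Section 3 determines its worst-case gap. Section 4 proves the hardness results, and section 5 contains concluding remarks.

*Notations:* We write \(v(\cdot)\) for an optimal value, \(e\) for the all-one vector, \(\langle Q,Z\rangle=\operatorname{tr}(QZ)\), \(a_+=\max\{a,0\}\), \([R]=\{1,\dots,R\}\) and \(0/0=0\). The letter \(g\) denotes a standard normal variable. Let \(S_i=\{0\}\cup[\alpha_i,\beta_i]\) and \(S=\prod_iS_i\), and let \(\mathbf 1(\xi)\) indicate the nonzero entries of \(\xi\). Relaxing \(y\) to \([0,1]^n\) in \(\mathcal F\) gives \(\overline{\mathcal F}\), which we assume is nonempty. Finally, \(t_*=\mathbb E|g|=\sqrt{2/\pi}\) and \(\kappa_0=1-2/\pi\).

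**2. The "best" QCCR and its moment form.** In this section, we recall the reformulation of [19] and put its bound in the forms that we need. For \(w=(\sigma,\delta,\lambda,\mu)\), it reads

\[
\begin{aligned}
(\mathrm{MIQCP}(w))\quad\min\ &\tau+c^Tx\\
\text{s.t. }&x^TQx\le\tau,\quad (x,y)\in\mathcal F,\\
&\sigma(x^TQx-\tau)+\sum_{i=1}^n q_i(x_i,y_i)\le0,
\end{aligned}\tag{1}
\]

where

\[
q_i=\delta_i(y_i^2-y_i)+\lambda_i(x_i-x_iy_i)+\mu_i(x_i-\alpha_iy_i)(x_i-\beta_iy_i).
\]

The parameter \(w\) is admissible if \(\sigma\ge0\), \(\mu\ge0\) and the last constraint function is convex. The vectors \(\delta\) and \(\lambda\) multiply equations and are free in sign. We denote by \(v(\mathrm{BQR})\) the supremum of the continuous relaxation bound of (1) over admissible \(w\).

On \(\overline{\mathcal F}\), define

\[
l_i=x_i^2/y_i-x_i^2,\qquad u_i=(\alpha_i+\beta_i)x_i-\alpha_i\beta_iy_i-x_i^2 .
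\]

These functions are continuous and \(0\le l_i\le u_i\). Consider

\[
(\mathrm{SDP})\quad\min\{f(x)+\langle Q,Z\rangle\mid (x,y)\in\overline{\mathcal F},\ Z\succeq0,\ l_i\le Z_{ii}\le u_i\ \ \forall i\}.
\]

For each feasible point and each \(i\), there is a random variable \(\xi_i\in S_i\) with

\[
\mathbb E\xi_i=x_i,\qquad \mathbb P(\xi_i\ne0)=y_i,\qquad \operatorname{Var}\xi_i=Z_{ii}.\tag{2}
\]

Indeed, the law on \(\{0,x_i/y_i\}\) satisfying the first two equations has variance \(l_i\), and the one on \(\{0,\alpha_i,\beta_i\}\) has variance \(u_i\). We take a mixture of the two.

Let \(\mathcal R(Q)=\{\rho\in\mathbb R^n\mid Q\succeq\operatorname{diag}(\rho)\}\) and

\[
F_\rho(x,y)=f(x)+\sum_i\min\{\rho_il_i,\rho_iu_i\}.
\]

This function is concave in \(\rho\). It is the sum of \(x^T(Q-\operatorname{diag}(\rho))x\) and convex functions of the pairs \((x_i,y_i)\). For \(\rho\ge0\) it is the perspective objective, so the best perspective bound is

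\[
v(\mathrm{BPR})=\sup_{\rho\in\mathcal R(Q),\ \rho\ge0}\ \min_{\overline{\mathcal F}}F_\rho .
\]

The following lemma says that QCCR removes the sign restriction. Its second equality is essentially the relation between the SDP of Buchheim and Wiegele [4] and the diagonal perturbations of Dong [7].

**Lemma 1.** \(v(\mathrm{BQR})=v(\mathrm{SDP})=\sup_{\rho\in\mathcal R(Q)}\min_{\overline{\mathcal F}}F_\rho\).

**Proof.** Since \(Q-\operatorname{diag}(\rho)\succ0\) for some \(\rho\), conic duality gives, for every \(z\ge0\),

\[
\min\{\langle Q,Z\rangle\mid Z\succeq0,\ Z_{ii}=z_i\ \forall i\}=\sup_{\rho\in\mathcal R(Q)}\rho^Tz .
\]

Apply the minimax theorem [17] first over the box \(l\le z\le u\) and then over the compact set \(\overline{\mathcal F}\). This proves the second equality.

Fix \(\rho\in\mathcal R(Q)\). For \(a\in\prod_i[\alpha_i,\beta_i]\), take \(\sigma=1\) and

\[
(\delta_i,\lambda_i,\mu_i)=\begin{cases}\rho_i(a_i^2,\,2a_i,\,0),&\rho_i\ge0,\\ \rho_i(\alpha_i\beta_i,\,\alpha_i+\beta_i,\,-1),&\rho_i<0.\end{cases}
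\]

In the second case \(q_i=\rho_iu_i\). In the first case

\[
q_i=\rho_i\big[(x_i-a_iy_i)^2+2a_ix_i-a_i^2y_i-x_i^2\big]=\rho_i(1-y_i)(2a_ix_i-a_i^2y_i),
\]

which is concave in \(a_i\) with maximum \(\rho_il_i\). In both cases \(q_i+\rho_ix_i^2\) is convex, so \(w\) is admissible. By the minimax theorem, some \(a\) has \(\min_{\overline{\mathcal F}}(f+\sum_iq_i)=\min_{\overline{\mathcal F}}F_\rho\). Hence \(v(\mathrm{BQR})\ge v(\mathrm{SDP})\).

Conversely, let \((x,y,Z)\) be feasible to (SDP) and let \(X\sim N(x,Z)\). Choose \(Y_i\) to be an affine function of \(X_i\) plus independent noise, so that \((X_i,Y_i)\) has the first and second moments of \((\xi_i,\mathbf 1(\xi_i))\). Then \(\mathbb Eq_i(X_i,Y_i)\le0\). Put \(\tau=\mathbb EX^TQX=x^TQx+\langle Q,Z\rangle\). By Jensen's inequality, \((x,y,\tau)\) is feasible to the relaxation of (1) for every admissible \(w\). □

With side constraints, (P) can have an arbitrarily large gap even when \(Q=0\). We then compare with the hull problem

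\[
(\mathrm H)\quad\min\{\mathbb Ef(\xi)\mid \xi\text{ is a random vector in }S,\ A\,\mathbb E\xi+B\,\mathbb E\mathbf 1(\xi)\le d\}.
\]

It imposes the side constraints on the convex hull of \(\{(\xi,\mathbf 1(\xi),f(\xi))\mid\xi\in S\}\). The moments of a feasible \(\xi\) are feasible to (SDP), so

\[
v(\mathrm{BPR})\le v(\mathrm{BQR})\le v(\mathrm H)\le v(\mathrm P).
\]

Without side constraints, \(v(\mathrm H)=v(\mathrm P)\). In general, the minimax theorem gives

\[
v(\mathrm H)=\sup_{\nu\ge0}\ell(\nu),\qquad \ell(\nu)=\min_{\xi\in S}\{f(\xi)+\nu^T(A\xi+B\mathbf 1(\xi)-d)\}.\tag{3}
\]

The next two sections share the following notation. Given \(\Lambda\ge\lambda_{\max}(Q)\) and a feasible point of (SDP), let

\[
M=\Lambda I-Q,\quad J=\langle M,Z\rangle,\quad G\sim N(0,Z),\quad s_i=\sqrt{Z_{ii}},\quad r_i=\sqrt{(MZM)_{ii}} .
\]

Thus \(s_i\) and \(r_i\) are the standard deviations of \(G_i\) and \((MG)_i\). The Cauchy–Schwarz inequality and \(M^2\preceq\|M\|M\) give

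\[
|(MZ)_{ii}|\le r_is_i,\qquad J\le\sum_ir_is_i,\qquad\sum_ir_i^2\le\|M\|J.\tag{4}
\]

**3. Worst-case tightness of QCCR.** In this section, we determine

\[
\kappa(\theta)=\sup_{(\mathrm P)\in\mathcal C_\theta}\frac{v(\mathrm P)-v(\mathrm{BQR})}U .
\]

We then compare it with the perspective reformulation and treat side constraints.

For \(\vartheta\ge1\), let \(T_\vartheta=\{0\}\cup[2,2\vartheta]\) and

\[
C_\vartheta=\{(x,s)\mid s\ge0,\ x(2-x)\le s^2\le x(2\vartheta-x)\}.
\]

This crescent is the union of the upper half-circles with diameter \([0,2h]\), \(1\le h\le\vartheta\). Since \(2\xi\le\xi^2\le2\vartheta\xi\) on \(T_\vartheta\), it contains the pair (mean, standard deviation) of every random variable in \(T_\vartheta\). For \(b\in\mathbb R\) and \(r,t\ge0\), define

\[
L_t(b,r,\vartheta)=\mathbb E\operatorname{dist}^2(b+trg,T_\vartheta)-\operatorname{dist}^2((b,r),C_\vartheta).
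\]

**Theorem 1.** *For every \(\theta\ge1\),*

\[
\kappa(\theta)=\sup_{\mathcal D,\ p\ge0}\ \inf_{t\ge0}\ \{\mathbb E_{\mathcal D}L_t+p(t^2-1)\},\tag{5}
\]

*where \(\mathcal D\) ranges over the finitely supported distributions on \(\mathbb R\times\mathbb R_+\times[1,\theta]\).*

**Proof.** We first round an optimal solution of (SDP). We then construct problems on which the rounding cannot be improved.

Scale \(f\) so that \(\Lambda=\lambda_{\max}(Q)=1\), and let \((x,y,Z)\) be optimal to (SDP). For all \(\xi\) and \(z\), the inequality \((\xi-z)^TM(\xi-z)\ge0\) gives

\[
f(\xi)\le\|\xi-(Mz-c/2)\|^2-\|Mz-c/2\|^2+z^TMz,\tag{6}
\]

with equality if \(\xi=z\). Put \(b=Mx-c/2\) and \(p=J-\sum_ir_i^2\), so that \(p\ge0\) by (4). In (6), take \(z=x+tG\), let \(\xi\) be a point of \(S\) nearest to \(Mz-c/2\), and take expectations:

\[
v(\mathrm P)\le\sum_i\mathbb E\operatorname{dist}^2(b_i+tr_ig,S_i)-\|b\|^2+x^TMx+pt^2 .
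\]

On the other hand, \(f(x)=\|x-b\|^2-\|b\|^2+x^TMx\), and (4) gives

\[
\langle Q,Z\rangle=\sum_is_i^2-J\ge\sum_i(s_i-r_i)^2+p .
\]

By (2), \((2/\alpha_i)(x_i,s_i)\in C_{\beta_i/\alpha_i}\). Lemma 1 therefore yields, for all \(t\ge0\),

\[
v(\mathrm P)-v(\mathrm{BQR})\le\sum_i\frac{\alpha_i^2}4L_t\Big(\frac{2b_i}{\alpha_i},\frac{2r_i}{\alpha_i},\frac{\beta_i}{\alpha_i}\Big)+p(t^2-1).
\]

Dividing by \(U\) proves "\(\le\)" in (5).

Now fix \(\mathcal D\) and \(p\). Increasing \(p\) by \(\epsilon\) lowers the infimum by at most \(\epsilon\), so we may assume \(p>0\). Let

\[
\Phi(t)=\mathbb E_{\mathcal D}\mathbb E\operatorname{dist}^2(b+trg,T_\vartheta)+pt^2 .
\]

Its minimum is attained on \([0,t_0]\), where \(pt_0^2=\Phi(0)\). By continuity, we may thus assume that \(\mathcal D\) is uniform on a list of rational triples \((b_j,r_j,\vartheta_j)\), \(j\in[m]\).

Given \(\epsilon>0\), choose vectors \(o_1,\dots,o_N\in\mathbb R^D\) of length \(\sqrt D\) such that, for every unit vector \(a\), the empirical law of \(o_k^Ta\) is within \(\epsilon\) of \(N(0,1)\) in the 2-Wasserstein distance. To do so, first take \(D\) so large that the marginals of the uniform measure on this sphere are within \(\epsilon/2\) of \(N(0,1)\). Then approximate that measure within \(\epsilon/2\) by an empirical measure.

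Take \(n=mN\) variables \(x_{jk}\in T_{\vartheta_j}\) and the objective

\[
\tilde f(x)=\min_{a\in\mathbb R^D}\Big\{\sum_{j,k}(x_{jk}-b_j-r_jo_k^Ta)^2+np\|a\|^2\Big\}.
\]

This is a quadratic function with \(0\prec Q\preceq I\), so \(U\le n\). We keep its constant term, which does not affect gaps. Minimizing over \(x\) first gives

\[
v(\mathrm P)=\min_a\Big\{\sum_{j,k}\operatorname{dist}^2(b_j+r_jo_k^Ta,T_{\vartheta_j})+np\|a\|^2\Big\}\ge n\big(\min_t\Phi(t)-O(\epsilon)\big).
\]

For \(\|a\|\le t_0\), the inequality holds because the distance function is 1-Lipschitz. For \(\|a\|>t_0\), the last term alone exceeds \(n\Phi(0)\). The implied constant depends only on \(\mathcal D\) and \(p\).

Let \((\hat x_j,\hat s_j)\) be a point of \(C_{\vartheta_j}\) nearest to \((b_j,r_j)\), lying on the half-circle with diameter \([0,2h_j]\). Let \(a\sim N(0,I/D)\) and \(X_{jk}=\hat x_j+\hat s_jo_k^Ta\). With \(y_{jk}=\hat x_j/(2h_j)\), the mean and covariance of \(X\) are feasible to (SDP), since \(l_{jk}=\hat s_j^2\). Using the same \(a\) in the definition of \(\tilde f\), we get

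\[
v(\mathrm{BQR})\le\mathbb E\tilde f(X)\le n\big(\mathbb E_{\mathcal D}\operatorname{dist}^2((b,r),C_\vartheta)+p\big).
\]

Subtracting and letting \(\epsilon\to0\) proves "\(\ge\)". □

In particular, \(\kappa(\theta)\le\sup_{b,r,\vartheta\le\theta}L_t(b,r,\vartheta)\) for every \(t\in[0,1]\). To evaluate (5), we need a scalar inequality.

**Lemma 2.** *The even function \(\psi(z)=\sqrt{1+z^2}-\mathbb E|z+t_*g|\) is strictly decreasing on \([0,\infty)\), and \(\psi(0)=\kappa_0\).*

**Proof.** We have \(\psi(0)=1-t_*^2=\kappa_0\). The density of \(t_*g\) is \(\frac12\exp(-\pi z^2/4)\), so

\[
\psi''(z)=(1+z^2)^{-3/2}-\exp(-\pi z^2/4).
\]

As a function of \(z^2\), the difference \(\frac32\ln(1+z^2)-\pi z^2/4\) is concave, starts from zero with positive slope, and tends to \(-\infty\). Thus \(\psi''\) is first negative and then positive on \((0,\infty)\). Since \(\psi'(0)=\psi'(\infty)=0\), we get \(\psi'<0\) there. □

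**Theorem 2.**

1. *There is \(\theta_0>1\) such that \(\kappa(\theta)=1-2/\pi\) for \(1\le\theta\le\theta_0\).*
2. *For every \(\theta\ge1\),*
\[
1-\frac3{\sqrt\theta}\le\kappa(\theta)\le1-\frac1{12\sqrt\theta}.
\]

**Proof.** *Part 1.* We have \(L_t(1,1,1)=1-2t_*t+t^2\ge\kappa_0\) for all \(t\), so \(\kappa(\theta)\ge\kappa_0\).

For the reverse inequality, take \(t=t_*\). We have \(L_{t_*}(b,0,1)=0\), and for \(r>0\),

\[
\begin{aligned}
L_{t_*}(b,r,1)&=\mathbb E(|b-1+t_*rg|-1)^2-\Big(\sqrt{(b-1)^2+r^2}-1\Big)^2\\
&=2r\,\psi\Big(\frac{b-1}r\Big)-\kappa_0r^2\le\kappa_0(2r-r^2)\le\kappa_0 .
\end{aligned}\tag{7}
\]

By Lemma 2, the supremum of (7) outside any neighborhood of \((b,r)=(1,1)\) is strictly below \(\kappa_0\).

Now let \(\vartheta\le2\), and let a point of \(C_\vartheta\) nearest to \((b,r)\) lie on the half-circle with diameter \([0,2h]\). Put \(Y=b+t_*rg\). The set \(T_\vartheta\) contains \(0\), \(2\) and \(2h\). When \(h\le Y\le2\), rounding \(Y\) to \(2\) instead of \(2h\) saves at least \(4(h-1)(2-Y)\). Hence

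\[
L_{t_*}(b,r,\vartheta)\le h^2L_{t_*}(b/h,r/h,1)-4(h-1)\,\mathbb E[\,2-Y;\ h\le Y\le2\,].\tag{8}
\]

The last expectation is continuous at \((b,r,h)=(1,1,1)\), where it equals

\[
\frac12\int_0^1(1-z)\exp(-\pi z^2/4)\,dz\ge\frac14-\frac\pi{96}>\frac{\kappa_0}2 .
\]

It is therefore at least \((h+1)\kappa_0/4\) when \((b/h,r/h)\) lies in a small neighborhood \(O\) of \((1,1)\) and \(h\) is close to 1. In that case, (8) is at most \(h^2\kappa_0-(h^2-1)\kappa_0=\kappa_0\). When \((b/h,r/h)\notin O\), the first term of (8) is already at most \(\kappa_0\) for \(h\) close to 1. This proves part 1.

*Part 2, lower bound.* We may assume \(\theta>9\). Let \(\mathcal D\) give mass \(1-\epsilon\) to \((1,1,\theta)\) and mass \(\epsilon\) to \((0,2\sqrt{\theta-1},\theta)\), and let \(p=0\). Both \((1,1)\) and \((2,2\sqrt{\theta-1})\) lie in \(C_\theta\). The two values of \(L_t\) are therefore at least \(\mathbb E(1-t|g|)_+^2\ge1-2t_*t\) and \(2(\theta-1)t^2-4\), respectively. Thus

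\[
\mathbb E_{\mathcal D}L_t\ge1-5\epsilon-2t_*t+2\epsilon(\theta-1)t^2\ge1-5\epsilon-\frac1{\pi\epsilon(\theta-1)} .
\]

With \(\epsilon=(5\pi(\theta-1))^{-1/2}\), this equals \(1-\sqrt{20/(\pi(\theta-1))}\ge1-3/\sqrt\theta\).

*Part 2, upper bound.* Take \(t=1/\sqrt{32\theta}<0.18\). It suffices to prove \(L_t(b,r,\vartheta)\le1-t/2\) for \(\vartheta\le\theta\). Let \((x,s)\) be a point of \(C_\vartheta\) nearest to \((b,r)\), and put \(a=tr\) and \(Y=b+ag\). For every nonempty closed set \(T\),

\[
\mathbb E\operatorname{dist}^2(Y,T)\le\operatorname{dist}^2(b,T)+a^2.\tag{9}
\]

Write \(\operatorname{dist}^2(Y,T_\vartheta)=H_1+H_2\), where \(H_1=(1-|Y-1|)_+^2\) and \(H_2=\operatorname{dist}^2(Y,[0,2\vartheta])\). The superlevel sets of \(H_1\) are intervals centered at 1, so \(\mathbb EH_1\) is largest when \(b=1\). With \(\bar a=\min\{a,1/4\}\), we get

\[
\mathbb EH_1\le\mathbb E(1-\bar a|g|)^2\le1-1.34\,\bar a.\tag{10}
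\]

Suppose first that \(r\le1/2\). If \(b\notin(0,2)\), then \(\operatorname{dist}(b,T_\vartheta)\le|b-x|\), and (9) gives \(L_t\le a^2\). If \(b\in(0,2)\), put \(z=\operatorname{dist}(b,T_\vartheta)=\operatorname{dist}((b,0),C_\vartheta)\le1\). Then

\[
L_t\le z^2+a^2-(z-1/2)_+^2\le3/4+t^2/4<1-t/2 .
\]

Suppose next that \(r>1/2\) and \(a\le1/4\). By (9), \(\mathbb EH_2\le(b-x)^2+a^2\). Hence \(L_t\le1-1.34a+a^2\le1-a\le1-t/2\).

Finally, suppose that \(a>1/4\). By (10), \(\mathbb EH_1\le0.665\), so it suffices to show

\[
\mathbb EH_2\le(b-x)^2+(r-s)^2+1/16.\tag{11}
\]

If \(s\le r/2\), this follows from (9), because \(a^2\le(r-s)^2\). Otherwise,

\[
z:=\min\{x,2\vartheta-x\}\ge\frac{s^2}{2\vartheta}\ge\frac{r^2}{8\theta}=4a^2 .
\]

If \(|b-x|\ge z/2\), then (9) gives

\[
\mathbb EH_2\le(|b-x|-z)_+^2+a^2\le(b-x)^2-z^2/4+a^2\le(b-x)^2+a^2-4a^4,
\]

and \(a^2-4a^4\le1/16\). If \(|b-x|<z/2\), then

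\[
\sqrt{H_2}\le(a|g|-z/2)_+\le a^2g^2/(2z)\le g^2/8,
\]

so \(\mathbb EH_2\le3/64\). This proves (11). □

We now turn to the perspective reformulation. On \(\mathcal C_\theta\), take an optimal solution of the continuous relaxation of (P), and round each \(x_i\in(0,\alpha_i)\) independently to \(0\) or \(\alpha_i\) with mean \(x_i\). The expected objective grows by at most \(\sum_iQ_{ii}\alpha_i^2/4\le U\). The following example shows that the best perspective reformulation does not improve this guarantee for any \(\theta\).

**Example 1.** Let \(n\ge2\), \(S_i=T_\theta\), \(0<\epsilon<1/(2\theta)\) and \(a=(1,\epsilon^2,\dots,\epsilon^2)^T\). Consider the objective

\[
\tilde f(x)=\min_{z\in\mathbb R}\|x-e-za\|^2 .
\]

Here \(U=n\) and \(Qa=0\). The only nonnegative element of \(\mathcal R(Q)\) is thus \(\rho=0\), and \(v(\mathrm{BPR})=\tilde f(e)=0\). Treating \(|z|\le1/\epsilon\) and \(|z|>1/\epsilon\) separately gives

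\[
v(\mathrm P)\ge\min\{(n-1)(1-\epsilon)^2,\ (1/\epsilon-2\theta)^2\}.
\]

Letting \(\epsilon\to0\) and then \(n\to\infty\), we obtain \(\sup_{\mathcal C_\theta}(v(\mathrm P)-v(\mathrm{BPR}))/U=1\).

The next theorem allows side constraints. Its second part covers cardinality constraints.

**Theorem 3.**

1. *If \(B=0\) and \(\beta_i\le\theta\alpha_i\) for all \(i\), then \(v(\mathrm H)-v(\mathrm{BQR})\le\kappa(\theta)U\).*
2. *For arbitrary side constraints,*
\[
v(\mathrm H)-v(\mathrm{BQR})\le\Big(1-\frac2\pi\Big)\frac{\lambda_{\max}(Q)-\lambda_{\min}(Q)}4\sum_i\beta_i^2 .
\]

*Neither constant can be lowered.*

**Proof.** We begin with part 2. Take \(\Lambda=\lambda_{\max}(Q)\) and an optimal point of (SDP). Write \((MG)_i=r_ig_i\) with \(g_i\) standard normal, and realize the law in (2) as a nondecreasing function \(\xi_i\) of \(g_i\). Then \(\xi\) is feasible to (H). Expanding \(\mathbb E(\xi-x-t_*G)^TM(\xi-x-t_*G)\ge0\) and using (4), we have

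\[
\begin{aligned}
\mathbb Ef(\xi)-v(\mathrm{SDP})&=J-\mathbb E(\xi-x)^TM(\xi-x)\\
&\le(1+t_*^2)J-2t_*\sum_ir_i\mathbb E[g_i\xi_i]\\
&\le2\sum_ir_i\big(s_i-t_*\mathbb E[g_i\xi_i]\big)-\kappa_0J .
\end{aligned}\tag{12}
\]

Consider the convex functional \(\Theta(\chi)=\sqrt{\operatorname{Var}\chi}-t_*\mathbb E[g\chi]\). For \(\chi=\operatorname{sign}(z+t_*g)\), the Cauchy–Schwarz inequality and Lemma 2 give

\[
\sqrt{\operatorname{Var}\chi}+z\,\mathbb E\chi\le\sqrt{1+z^2}\le\kappa_0+\mathbb E[(z+t_*g)\chi],
\]

that is, \(\Theta(\chi)\le\kappa_0\). Every nondecreasing function of \(g\) with values in \([-1,1]\) is a mixture of such signs and constants. Applying this to \(2\xi_i/\beta_i-1\) gives \(s_i-t_*\mathbb E[g_i\xi_i]\le\kappa_0\beta_i/2\). By (4), the last line of (12) is then at most

\[
\kappa_0\big(\|\beta\|\sqrt{\|M\|J}-J\big)\le\kappa_0\|M\|\,\|\beta\|^2/4 .
\]

Since \(\|M\|=\lambda_{\max}(Q)-\lambda_{\min}(Q)\), part 2 follows. This also settles part 1 when \(Q=0\).

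If \(Q\ne0\) and \(B=0\), the problem defining \(\ell(\nu)\) belongs to \(\mathcal C_\theta\), up to an additive constant. Its (SDP) value is at most that of (P), by weak duality. Hence \(\ell(\nu)\le v(\mathrm{BQR})+\kappa(\theta)U\), and (3) gives part 1. Sharpness follows from the definition of \(\kappa(\theta)\) and from \(\kappa(1)=\kappa_0\). □

**4. Hardness of tighter reformulations.** Problem (SDP) uses the semi-continuous structure one variable at a time, and inequalities in several variables can improve it on a given problem. In this section, we show that, unless P = NP, no polynomial-time method keeps such an improvement on all of the following enlargements of that problem.

An *\(N\)-fold expansion* of (P) is a problem \((\mathrm P')\) of the same form with variables \((X_{ik},Y_{ik})\), \(i\in[n]\), \(k\in[N]\). The variable \(X_{ik}\) has bounds \(\alpha_i,\beta_i\) and linear cost \(c_i\). The side constraints are \(A\bar X+B\bar Y\le d\), where a bar denotes the average over \(k\). The matrix \(Q'\) satisfies

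\[
Q'(z\otimes e)=(Qz)\otimes e\quad\forall z\in\mathbb R^n,\qquad Q'\succeq\operatorname{diag}(\rho\otimes e)\quad\forall\rho\in\mathcal R(Q).\tag{13}
\]

In particular, \(\lambda_{\min}(Q')=\lambda_{\min}(Q)\). The simplest example is \(Q'=Q\otimes I_N\). We mark all objects belonging to \((\mathrm P')\) by a prime.

**Lemma 3.** *Every \(N\)-fold expansion satisfies*

\[
v(\mathrm{BQR}')=Nv(\mathrm{BQR}),\qquad v(\mathrm{BPR}')=Nv(\mathrm{BPR}),\qquad v(\mathrm H')\le Nv(\mathrm H).
\]

**Proof.** Let \(\rho\in\mathcal R(Q)\). The matrix \(Q'-\operatorname{diag}(\rho\otimes e)\) is positive semidefinite and leaves the subspace \(\{z\otimes e\}\) invariant. Its quadratic form at \(X\) is thus at least \(N\bar X^T(Q-\operatorname{diag}(\rho))\bar X\). Jensen's inequality for the remaining terms gives \(F'_{\rho\otimes e}(X,Y)\ge NF_\rho(\bar X,\bar Y)\).

Conversely, if \(\rho'\in\mathcal R(Q')\), then its average \(\bar\rho\) lies in \(\mathcal R(Q)\). Concavity in \(\rho\) gives \(F'_{\rho'}(x\otimes e,y\otimes e)\le NF_{\bar\rho}(x,y)\). Both operations on \(\rho\) preserve nonnegativity, so the two equalities follow from Lemma 1 and the definition of \(v(\mathrm{BPR})\). For the inequality, use \(\xi\otimes e\) in \((\mathrm H')\). □

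Without side constraints, \(v(\mathrm P')/N\) therefore lies in the interval \([v(\mathrm{BQR}),v(\mathrm P)]\). We prove that the two ends of this interval are hard to tell apart.

**Theorem 4.** *Fix a problem (P) with rational data, a rational \(\Lambda\ge\lambda_{\max}(Q)\), and \(\epsilon\) with \(0<2\epsilon<v(\mathrm H)-v(\mathrm{BQR})\). Given a rational expansion of (P) with \(Q'\preceq\Lambda I\), it is NP-hard to distinguish between*

\[
\text{(a) }\ v(\mathrm P')\le N(v(\mathrm{BQR})+\epsilon)\qquad\text{and}\qquad\text{(b) }\ v(\mathrm H')\ge N(v(\mathrm H)-\epsilon).
\]

The proof uses two published results. The first is a normal approximation bound [5, Theorem 3.1]. If \(\chi_j\) are independent and centered, their total variance is \(s^2>0\), and \(\phi\) is 1-Lipschitz, then

\[
\Big|\mathbb E\phi\Big(\sum_j\chi_j\Big)-\mathbb E\phi(sg)\Big|\le\frac3{s^2}\sum_j\mathbb E|\chi_j|^3\le3\max_j\|\chi_j\|_\infty.\tag{14}
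\]

The second is the hardness of smooth label cover [11], as stated in [3, Theorem 2.1]. An instance is a regular graph \((V,E)\) with maps \(\Pi_{h,u},\Pi_{h,v}:[R]\to[R']\) for each edge \(h=uv\). A labeling \(j:V\to[R]\) satisfies \(h\) if \(\Pi_{h,u}(j(u))=\Pi_{h,v}(j(v))\). In a YES instance, some labeling satisfies every edge. In a NO instance, every labeling satisfies less than a fraction \(\zeta\) of the edges. For all \(\zeta,\zeta'>0\), there are constants \(R,R'\) and \(D\), with \(D\) depending only on \(\zeta\), such that distinguishing the two is NP-hard for instances with the following properties.

- For each \(v\) and \(j\ne j'\), at most a fraction \(\zeta'\) of the edges \(h\) at \(v\) have \(\Pi_{h,v}(j)=\Pi_{h,v}(j')\).
- Every fiber of every \(\Pi_{h,v}\) has at most \(D\) elements.
- Any \(\eta|V|\) vertices span at least \(\eta^2|E|/2\) edges.

Let \(\mathcal A\) be the space of all \(a=(a_v)_{v\in V}\), \(a_v\in\mathbb R^R\), such that

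\[
\sum_{j:\,\Pi_{h,u}(j)=k}a_{uj}=\sum_{j:\,\Pi_{h,v}(j)=k}a_{vj}\qquad\forall h=uv\in E,\ k\in[R'].
\]

The next lemma is the decoding argument of [3, section 3.3]. We repeat it in the form we need.

**Lemma 4.** *For all \(C>0\) and \(\eta\in(0,1)\), there are \(\zeta,\zeta'>0\) such that, for every NO instance and every \(a\in\mathcal A\), the set \(V_0=\{v\mid\|a_v\|_2\le C,\ \|a_v\|_\infty\ge\eta\}\) has fewer than \(\eta|V|\) elements.*

**Proof.** Take \(\zeta=\eta^6/(1024C^4)\) and \(\zeta'=\zeta/D^4\), and suppose \(|V_0|\ge\eta|V|\). For \(v\in V_0\), let

\[
I_v=\{j\mid|a_{vj}|\ge\eta/4\},\qquad I_v'=\{j\mid|a_{vj}|\ge\eta/(4D)\}.
\]

Then \(|I_v|\le16C^2/\eta^2\) and \(|I'_v|\le16C^2D^2/\eta^2\). By a union bound, at most \(\eta^2|E|/4\) edges \(h\) have an endpoint \(v\in V_0\) at which \(\Pi_{h,v}\) is not injective on \(I_v'\). At least \(\eta^2|E|/4\) other edges lie inside \(V_0\).

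For such an edge \(uv\), the fiber containing a largest entry of \(a_u\) has a sum of absolute value at least \(3\eta/4\). So does the corresponding fiber at \(v\). That fiber contains at most one element of \(I'_v\), so it contains an entry of absolute value at least \(\eta/2\). Thus the images of \(I_u\) and \(I_v\) meet. Labels drawn independently and uniformly from the sets \(I_v\) now satisfy an expected fraction at least \((\eta^2/4)(\eta^2/(16C^2))^2=\zeta\) of all edges, a contradiction. □

**Proof of Theorem 4.** We build an expansion from a label cover instance and a nearly optimal point of (SDP). We then show that YES instances give (a) and NO instances give (b).

*Step 1: fixed data.* Choose a rational feasible point \((x,y,Z)\) of (SDP) with value at most \(v(\mathrm{BQR})+\epsilon\). To obtain one, approximate an optimal \((x,y)\) by a rational point of \(\overline{\mathcal F}\), and approximate the mixture weights in (2) by rationals. This gives rational variances. Shrink the correlation matrix of the optimal \(Z\) slightly toward the identity, rescale it to these variances, and round its off-diagonal entries.

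The laws in (2) then have rational values and probabilities. We realize them as functions \(\xi_i:\Omega\to S_i\) on one finite set \(\Omega\) with the uniform measure.

We have \(J>0\). Otherwise, independent variables with these laws would give

\[
v(\mathrm H)\le f(x)+\Lambda\operatorname{tr}Z=f(x)+\langle Q,Z\rangle\le v(\mathrm{BQR})+\epsilon .
\]

Put \(\gamma_i=(MZ)_{ii}/Z_{ii}\). By (4),

\[
|\gamma_i|s_i\le r_i,\qquad\sum_i\gamma_iZ_{ii}=J.\tag{15}
\]

Let \(K=2\sum_i|\gamma_i|\beta_i^2\) and \(C=K/J\). Choose \(\eta\in(0,1)\) with \(3K\eta(1+C)\le\epsilon/2\), and take \(\zeta,\zeta'\) from Lemma 4. None of these data depend on the label cover instance.

*Step 2: the expansion.* Index the copies by \(k=(v,\omega)\in V\times\Omega^R\), so that \(N=|V||\Omega|^R\). We use the normalized inner product and norms

\[
\langle X,X'\rangle=\frac1N\sum_{i,k}X_{ik}X'_{ik},\qquad\|X_i\|^2=\frac1N\sum_kX_{ik}^2,\qquad\|a\|^2=\frac1{|V|}\sum_v\|a_v\|_2^2 .
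\]

Define

\[
(Wa)_{i,(v,\omega)}=\gamma_i\sum_{j=1}^Ra_{vj}(\xi_i(\omega_j)-x_i),\qquad
\Gamma(X)=\max_{a\in\mathcal A}\{2\langle X,Wa\rangle-J\|a\|^2\},
\]

and define \(Q'\) by

\[
\frac1NX^TQ'X=\Lambda\langle X,X\rangle-\bar X^TM\bar X-\Gamma(X).\tag{16}
\]

The function \(\Gamma\) is a positive semidefinite quadratic form. Its matrix is rational and is computed in polynomial time by linear algebra. Hence \(Q'\) is rational and \(Q'\preceq\Lambda I\).

Each \(Wa\) has zero averages, so \(\Gamma(X)=\Gamma(X^\circ)\), where \(X^\circ=X-\bar X\otimes e\). This gives the first condition in (13).

For the second, let \(\rho\in\mathcal R(Q)\) and \(\Sigma=\Lambda I-\operatorname{diag}(\rho)\succeq M\). By decreasing \(\rho\) slightly and passing to the limit, we may assume \(\Sigma\succ0\). Then \(M\Sigma^{-1}M\preceq M\), and so \(\sum_ir_i^2/\Sigma_{ii}\le J\). Independence of the \(\omega_j\) and (15) give \(\|(Wa)_i\|\le r_i\|a\|\). Therefore

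\[
\Gamma(X^\circ)\le\frac1J\Big(\sum_ir_i\|X_i^\circ\|\Big)^2\le\sum_i\Sigma_{ii}\|X^\circ_i\|^2 ,
\]

and

\[
\frac1NX^T(Q'-\operatorname{diag}(\rho\otimes e))X=\bar X^T(Q-\operatorname{diag}(\rho))\bar X+\sum_i\Sigma_{ii}\|X_i^\circ\|^2-\Gamma(X^\circ)\ge0 .
\]

Thus \((\mathrm P')\) is an expansion.

*Step 3: YES instances.* Let the labeling \(j\) satisfy all edges. Set \(X_{i,(v,\omega)}=\xi_i(\omega_{j(v)})\) and \(Y=\mathbf 1(X)\). Then \((\bar X,\bar Y)=(x,y)\), so \((X,Y)\) is feasible to \((\mathrm P')\). Let \(a_v\) be the \(j(v)\)th unit vector. Then \(a\in\mathcal A\), \(\|a\|=1\), and \(\langle X,Wa\rangle=J\) by (15). Hence \(\Gamma(X)\ge J\), and

\[
f'(X)/N\le f(x)+\Lambda\operatorname{tr}Z-J=f(x)+\langle Q,Z\rangle .
\]

This proves (a).

*Step 4: NO instances.* By (3), choose \(\nu\ge0\) with \(\ell(\nu)\ge v(\mathrm H)-\epsilon/2\). Define

\[
\phi_i(b)=\min_{\xi\in S_i}\{\Lambda\xi^2+(c_i+(A^T\nu)_i-2b)\xi+(B^T\nu)_i\mathbf 1(\xi)\}.
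\]

This function is concave and \(2\beta_i\)-Lipschitz. Since \(z^TMz-2z^TM\xi\ge-\xi^TM\xi\), we have

\[
z^TMz-\nu^Td+\sum_i\phi_i((Mz)_i)\ge\ell(\nu)\qquad\forall z\in\mathbb R^n.\tag{17}
\]

Take any \(X\) with \(X_{ik}\in S_i\). Put \(Y=\mathbf 1(X)\) and \(z=\bar X\), and let \(a\) attain \(\Gamma(X)\). In (16), write \(-\bar X^TM\bar X=z^TMz-2(Mz)^T\bar X\). Bounding the terms in each \(X_{ik}\) by their minimum over \(S_i\) gives

\[
f'(X)/N+\nu^T(A\bar X+B\bar Y-d)\ge\frac1{|V|}\sum_v\Psi_v,\tag{18}
\]

where, with \(t_v=\|a_v\|_2\),

\[
\Psi_v=z^TMz-\nu^Td+Jt_v^2+\sum_i\mathbb E_\omega\,\phi_i\big((Mz)_i+(Wa)_{i,(v,\omega)}\big).
\]

We bound \(\Psi_v\) in two ways. First, \(\mathbb E_\omega|(Wa)_{i,(v,\omega)}|\le|\gamma_i|\beta_it_v\). By (17) and the Lipschitz property,

\[
\Psi_v\ge\ell(\nu)+Jt_v^2-Kt_v.\tag{19}
\]

Second, apply (17) at \(z+t_vG\) and take expectations:

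\[
z^TMz-\nu^Td+Jt_v^2+\sum_i\mathbb E\phi_i((Mz)_i+t_vr_ig)\ge\ell(\nu).
\]

By concavity and (15), this remains true when \(r_i\) is replaced by \(|\gamma_i|s_i\). Now \((Wa)_{i,(v,\omega)}\) has standard deviation \(t_v|\gamma_i|s_i\), and it is a sum of independent centered terms bounded by \(|\gamma_i|\beta_i\|a_v\|_\infty\). Thus (14) gives

\[
\Psi_v\ge\ell(\nu)-3K\|a_v\|_\infty.\tag{20}
\]

If \(t_v>C\), then \(\Psi_v\ge\ell(\nu)\) by (19). By (20), \(\Psi_v\ge\ell(\nu)-3KC\) for \(v\in V_0\), and \(\Psi_v\ge\ell(\nu)-3K\eta\) for the remaining vertices. By Lemma 4, the right-hand side of (18) is at least

\[
\ell(\nu)-3K\eta(1+C)\ge v(\mathrm H)-\epsilon .
\]

Since \(X\) was arbitrary, (3) applied to \((\mathrm P')\) proves (b). □

**Corollary 1.** *Assume P ≠ NP. Let LB be a polynomial-time algorithm that returns a lower bound on the optimal value of every rational problem of the form (P).*

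1. *For every (P), \(\Lambda\) and \(\epsilon\) as in Theorem 4, some expansion with \(Q'\preceq\Lambda I\) satisfies (b) and \(\mathrm{LB}(\mathrm P')\le v(\mathrm{BQR}')+\epsilon N\).*
2. *For every \(\theta\ge1\), the supremum of \((v(\mathrm P)-\mathrm{LB}(\mathrm P))/U\) over the rational problems in \(\mathcal C_\theta\) is at least \(\kappa(\theta)\).*

**Proof.** Suppose part 1 fails. By Lemma 3, comparing \(\mathrm{LB}(\mathrm P')/N\) with a fixed rational number between \(v(\mathrm{BQR})+\epsilon/2\) and \(v(\mathrm{BQR})+\epsilon\) then distinguishes the two cases of Theorem 4 for \(\epsilon/2\). This contradicts P ≠ NP.

For part 2, take a problem from the proof of Theorem 1 whose normalized gap is close to \(\kappa(\theta)\). It has \(Q\succ0\) and rational bounds, and a small perturbation makes \(Q\) and \(c\) rational. Part 1 gives an expansion in \(\mathcal C_\theta\) with

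\[
v(\mathrm P')-\mathrm{LB}(\mathrm P')\ge N(v(\mathrm P)-v(\mathrm{BQR})-2\epsilon),\qquad U'\le N\Lambda\sum_i\alpha_i^2/4 .
\]

Let \(\epsilon\to0\) and \(\Lambda\to\lambda_{\max}(Q)\). □

**5. Concluding remarks.** We have measured what the secant inequalities in QCCR achieve. For problems without side constraints and with \(\beta_i\le\theta\alpha_i\), they lower the worst-case gap from \(U\) to \(\kappa(\theta)U\), and no polynomial-time method lowers it further unless P = NP. The gain is the fraction \(2/\pi\) when the thresholds are close to the upper bounds, and it decays like \(\theta^{-1/2}\) as they move apart. With side constraints, our statements are relative to the hull bound.

These are worst-case results, and they do not limit the use of stronger relaxations on sparse or otherwise structured problems. We have not determined the largest possible \(\theta_0\), or a closed form for (5) beyond it.
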